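# Exact Unitary $T$-designs from Sparse Random Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unitary $T$-design can replace a Haar random unitary in experiments that use it at most $T$ times. On $n$ qubits, and for $T\le 2^{n/2}$, generating one takes $\Omega(n+nT/\log(nT))$ gates. For growing $T$, this bound has been shown to be attainable only for approximate designs of order $T\ge n^{\Omega(1)}$. For large $n$ and all $2\le T\le 2^{n/12}$, we construct *exact* designs with $O(nT/\log(nT)+n\log\log n)$ Clifford and Toffoli gates and depth $O(\log(nT))$, using clean ancillas and unrestricted connectivity. The depth is optimal for exact designs. The gate count is optimal once $T\ge\log n\log\log n$, even among designs with constant error, and is within a factor $O(\log\log n)$ of optimal for smaller $T$. A classical algorithm samples the circuits in time $\mathrm{poly}(n,T)$, up to total variation distance $2^{-n}$. The main new ingredient is a bootstrapping argument for sparse random sums over $\mathbb F_2$, which extracts $\Omega(\log n)$ bits of useful randomness from the placement of each gate.

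## 1. Introduction

A unitary $T$-design is a distribution on the unitary group whose moments up to order $T$ agree with those of the Haar measure. Haar random unitaries need exponentially many gates, so benchmarking, tomography and decoupling protocols use designs in their place. This raises the question of how many gates a design needs. A counting argument gives a lower bound of order $nT/\log(nT)$ [BHH16].

Chen, Docter, Xu, Bouland and Hayden [CDX+24] obtained diamond norm error $\epsilon$ with $\tilde O(T^2n^2\log\epsilon^{-1})$ gates, for $T\le 2^{O(n/\log n)}$, by exponentiating sums of random matrices. The dependence on $T$ soon became nearly linear [MPSY24, CBB+24], and so did the dependence on $n$ [SHH25, CSBH25].

Three recent works are closest to ours.

- Li [Li26] proved that unstructured random circuits reach relative error $\epsilon$ after $\Theta(n(T+\log(n/\epsilon)))$ gates. The same paper reaches depth $O(\log T+\log\log n)$ with ancillas, at inverse polynomial error.
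- Li, Han, Li, Li and Liu [LHL+26] attained the optimal gate count at constant error for all $T\ge n^{\Omega(1)}$, with continuous gates and no ancillas. At polynomial orders their depth is $\Theta(T/\log n)$.
- Du, Cheng and Ma [DCM26] constructed exact designs without ancillas in depth $O(T\log T\log(nT))$, hence with $O(nT\log T\log(nT))$ gates.

These theorems leave open the gate complexity of exact designs of growing order. For $\omega(1)\le T\le n^{o(1)}$ they leave it open even at constant error.

### 1.1 Our Results

We count gates without geometric constraints and allow ancillas, as in [CDX+24].

**Theorem 1.1 (Informal).** *For large $n$ and $2\le T\le 2^{n/12}$, there is an exact unitary $T$-design whose circuits use clean ancillas, have depth $O(\log(nT))$, and contain*
$$O\!\left(\frac{nT}{\log(nT)}+n\log\min\{T,\log n\}\right)$$
*Clifford and Toffoli gates. It can be sampled within total variation distance $2^{-n}$ in time $\mathrm{poly}(n,T)$.*

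Combined with the lower bounds of Appendix B, this shows that for
$$\log n\log\log n\le T\le 2^{n/12},$$
the gate complexity of an $\epsilon$-approximate $T$-design is $\Theta(nT/\log(nT))$, uniformly over $0\le\epsilon\le 1/4$. For example, at $T=\log^2 n$ we obtain an exact design with $O(n\log n)$ gates, whereas random circuits need $\Theta(n\log^2n)$ gates for constant relative error.

For $T<\log n\log\log n$ our bound can exceed the lower bound by a factor $O(\log\log n)$. The results of [Li26, LHL+26] also cover larger $T$ than ours.

A footnote in [Li26] mentions an unverified, machine-generated candidate said to achieve $\Theta(n+nT/\log(nT))$ gates and optimal depth at every error. The footnote gives no construction or proof, and we have not seen the candidate.

### 1.2 Overview of the Construction

The construction has three steps.

1. Sample Boolean functions $f$ as sums of sparse random terms. For every small set $S$, the parity $\sum_{x\in S}f(x)$ will have bias at most $2^{-5n|S|}$.
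2. Use these functions as the phases of diagonal unitaries $\mathbf D_j$. With $\mathbf H=H^{\otimes n}$, form
$$\mathbf U=\mathbf D_L\mathbf H\,\mathbf D_{L-1}\mathbf H\cdots\mathbf H\,\mathbf D_0,\qquad L=480.\tag{1.1}$$
3. Remove the remaining error by slightly changing the probabilities of the circuits.

Alternating phases with Hadamard transforms goes back to [NHKW17]. Ji, Liu and Song [JLS18] conjectured that a constant number of rounds is pseudorandom, which was proved in [GKT26]. The construction of [DCM26] combines this ensemble with code-based phases and reweighting, but uses $\tilde O(T)$ rounds.

## 2. Proof Sketch

### 2.1 Designs from a Constant Number of Phase Layers

The polynomials of degree $d$ on the unitary group span a space of dimension $2^{O(nd)}$. Exact reweighting therefore becomes possible once the error in each irreducible representation of degree $d$ is below $2^{-Cnd}$. We show that a single round of (1.1) contracts such a representation by $2^{-\Omega(nd)}$, so a constant number of rounds is enough. Contraction that improves with the degree is also central to [LHL+26], where it comes from Casimir operators. Our proof expands the phase average in cumulants.

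### 2.2 Drawing Randomness from the Wiring

The lower bound allows each gate to contribute about $\log(nT)$ bits. When $T=n^{o(1)}$, nearly all of them must come from the choice of wires on which the gate acts.

We begin by encoding the input and summing independent random monomials in the encoded bits. This extracts $\Omega(\log T)$ bits per gate. The obstacle to doing better is that any $n/2$ encoded bits are constant on some exponentially large set of inputs, and independent samples land on those bits too often.

We therefore condition a sparse random matrix $P$ on a mixing property. For all but an exponentially small fraction of $k$-tuples of vectors, applying $P$ then gives nearly full entropy. We need an encoding $\phi$ that avoids the exceptional tuples altogether, and we build one by induction on $k$. An encoding that works for $k$ inputs works slightly less well for $(1+\alpha)k$ inputs. A linear-size condenser repairs the loss, and a union bound lets us freeze its output as the next encoding. Christiani, Pagh and Thorup [CPT15] use a related alternation between random hash functions and fixed expanders.

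## 3. Preliminaries

### 3.1 Notation

We write $N=2^n$ and take logarithms in base two. Implicit constants are absolute, and $n$ always exceeds a sufficiently large absolute constant. The Haar probability measure is $\mu$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. For binary vectors, $|u|$ is the Hamming weight and $u\circ v$ is the coordinatewise product.

Boolean circuits have fan-in two. A quantum circuit implements $\mathbf U$ with *clean ancillas* if it maps $|\psi\rangle|0\rangle$ to $(\mathbf U|\psi\rangle)|0\rangle$ for every $|\psi\rangle$.

### 3.2 Definitions

For a closed subgroup $G\subseteq\mathrm U(N)$, let $\mathrm{Poly}_d$ be the space of functions on $G$ given by polynomials of total degree at most $d$ in the entries of $\mathbf U$ and $\overline{\mathbf U}$. The *degree* of an irreducible representation $\rho$ is the least $a+b$ for which $\rho$ occurs in $\mathbf U^{\otimes a}\otimes\overline{\mathbf U}^{\otimes b}$. The matrix coefficients of the representations of degree at most $d$ span $\mathrm{Poly}_d$. Writing $d_\rho=\dim\rho$, Schur orthogonality gives
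$$\sum_{\deg\rho\le d}d_\rho^2=\dim\mathrm{Poly}_d\le(2N^2+1)^d\le N^{3d}.\tag{3.1}$$

**Definition 3.1 (Designs).** A distribution $\nu$ on $\mathrm U(N)$ is an *exact $T$-design* if $\mathbb E_\nu p=\mathbb E_\mu p$ for all $p\in\mathrm{Poly}_{2T}$. It is an *$\epsilon$-approximate $T$-design* if its $T$-fold twirling channel differs from the Haar one by at most $2\epsilon$ in diamond norm.

An exact design in this sense is perfectly indistinguishable from Haar under $T$ adaptive queries to $\mathbf U,\mathbf U^\dagger,\mathbf U^{\mathsf T},\overline{\mathbf U}$ and their controlled versions, because every acceptance probability lies in $\mathrm{Poly}_{2T}$.

**Definition 3.2 (Bias).** For a random function $f:\{0,1\}^n\to\mathbb F_2$ and a set $S$ of inputs, put
$$\mathrm{bias}_f(S)=\left|\mathbb E\,(-1)^{\sum_{x\in S}f(x)}\right|.$$

Biases multiply when independent functions are added. A random function is *$k$-wise independent* if its values at any $k$ distinct points are independent and uniform.

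For a random $X\in\mathbb F_2^\Omega$, let $\mathrm{cp}(X)=\sum_z\Pr[X=z]^2$. If $\Theta\subseteq\Omega$ and $X'$ is an independent copy of $X$, then
$$\mathrm{cp}(X)\le\mathrm{cp}(X_\Theta)\le2^{|\Omega|-|\Theta|}\,\mathrm{cp}(X),\tag{3.2}$$
$$\left|\mathbb E(-1)^{\langle X,X'\rangle}\right|\le2^{|\Omega|/2}\,\mathrm{cp}(X).\tag{3.3}$$
The upper bound in (3.2) is Cauchy–Schwarz. Inequality (3.3) is Lindsey's lemma [CG88], and holds because the matrix $((-1)^{\langle x,y\rangle})_{x,y}$ has norm $2^{|\Omega|/2}$.

## 4. Technical Overview

Set
$$s(n,k)=\frac{nk}{\log(nk)}+n\log\min\{k,\log n\}.$$

**Theorem 4.1 (Exact designs).** *Let $n$ be sufficiently large and $2\le T\le2^{n/12}$.*

*(a) There is an exact $T$-design supported on circuits over $\{H,S,X,\mathrm{CNOT},\mathrm{Toffoli}\}$ with $O(s(n,T))$ gates, $O(s(n,T))$ clean ancillas and depth $O(\log(nT))$.*

*(b) A randomized classical algorithm running in time $\mathrm{poly}(n,T)$ outputs a circuit obeying these bounds, whose unitary is distributed within total variation distance $2^{-n}$ of an exact $T$-design.*

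The proof rests on three lemmas. The first says how small the error must be before it can be removed.

**Lemma 4.2 (Reweighting).** *Let $\nu$ be a finitely supported distribution on a closed subgroup $G\subseteq\mathrm U(N)$. Suppose that $\|\mathbb E_\nu\rho\|\le N^{-5\deg\rho}$ for all irreducible $\rho$ with $1\le\deg\rho\le2t$. Then there is a real function $\omega$ with $|\omega-1|\le2N^{-2}$ such that $\omega\nu$ is a probability distribution and $\mathbb E_{\omega\nu}p=\mathbb E_\mu p$ for all $p\in\mathrm{Poly}_t$.*

The second reduces the unitary problem to a classical one.

**Lemma 4.3 (Decay with the degree).** *Let $1\le d\le\sqrt N$. Let $\mathbf D,\mathbf D'$ be independent diagonal unitaries, each with $d$-wise independent entries that are uniform in $\{1,\mathrm i,-1,-\mathrm i\}$. Every irreducible representation $\rho$ of $\mathrm U(N)$ of degree $d$ satisfies*
$$\|\mathbb E\,\rho(\mathbf D\mathbf H\mathbf D')\|\le\left(16\,d^{5/4}N^{-1/8}\right)^d.$$

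The third solves the classical problem, and determines the gate count.

**Lemma 4.4 (Small bias from small circuits).** *For large $n$ and every $K\ge2$, there is a random function $f:\{0,1\}^n\to\mathbb F_2$, always computable by a Boolean circuit of size $O(s(n,K))$ and depth $O(\log(nK))$, such that*
$$\mathrm{bias}_f(S)\le N^{-5|S|}\qquad\text{for }1\le|S|\le K.$$

### 4.1 Structure of the Paper

Sections 5 and 6 prove Lemmas 4.2 and 4.3. Section 7 proves a version of Lemma 4.4 with size $O(nK/\log K)$, and Section 8 bootstraps it to the full statement. Section 9 assembles the theorem, using the circuits and the sampler of Section 10. Appendix A states the results we import, and Appendix B proves the lower bounds.

## 5. A Moment Problem with Prescribed Support (Proof of Lemma 4.2)

Correcting an approximate design by reweighting is an established idea; see [AL13] for finite groups and [DCM26] for unitaries. We work in the Fourier algebra, which lets low degrees have much larger errors than high ones.

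For a finite sum $p(\mathbf U)=\sum_\rho\operatorname{tr}(A_\rho\,\rho(\mathbf U))$ over inequivalent irreducible unitary representations, define $\|p\|_A=\sum_\rho\|A_\rho\|_1$. This norm has three properties.

- It dominates the supremum norm.
- It does not increase under the $L^2(\mu)$-orthogonal projection $\mathcal T$ onto $\mathrm{Poly}_t$, which just deletes terms.
- It is submultiplicative. Indeed, $\operatorname{tr}(A\rho)\operatorname{tr}(B\rho')=\operatorname{tr}((A\otimes B)(\rho\otimes\rho'))$. Decomposing $\rho\otimes\rho'$ into irreducibles retains only the diagonal blocks of $A\otimes B$, whose trace norms sum to at most $\|A\|_1\|B\|_1$.

*Proof of Lemma 4.2.* Put
$$h(\mathbf U)=\sum_{1\le\deg\rho\le2t}d_\rho\operatorname{tr}\big((\mathbb E_\nu\rho)\,\rho(\mathbf U)^\dagger\big).$$
Schur orthogonality gives $\mathbb E_\nu p=\mathbb E_\mu[(1+h)p]$ for $p\in\mathrm{Poly}_{2t}$. By (3.1),
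$$\|h\|_A\le\sum_{1\le\deg\rho\le 2t} d_\rho^2\,\|\mathbb E_\nu\rho\|\le\sum_{d\ge1}N^{-2d}=\frac1{N^2-1}.$$
The equation $\omega+\mathcal T(h\omega)=1$ therefore has a solution in $\mathrm{Poly}_t$, given by a Neumann series, and $\|\omega-1\|_A\le1/(N^2-2)\le2N^{-2}$.

Let $p\in\mathrm{Poly}_t$. Since $\omega p\in\mathrm{Poly}_{2t}$ and $\overline p\in\mathrm{Poly}_t$,
$$\mathbb E_\nu[\omega p]=\mathbb E_\mu[(1+h)\omega p]=\mathbb E_\mu\big[p\,\mathcal T((1+h)\omega)\big]=\mathbb E_\mu p.$$
Conjugating shows that the same identity holds with $\overline\omega$ in place of $\omega$, so we may replace $\omega$ by its real part. It is positive, and the case $p=1$ shows that $\omega\nu$ has total mass one. ∎

## 6. From Independent Phases to the Haar Measure (Proof of Lemma 4.3)

Realize $\rho$ on a subspace $W$ of $R(\mathbf U)=\mathbf U^{\otimes a}\otimes\overline{\mathbf U}^{\otimes b}$, with $a+b=d$. Call the $d$ tensor factors *legs*. Give the first $a$ legs the sign $e_j=1$ and the others $e_j=-1$. Contracting two legs of opposite sign is an intertwiner into a tensor power with $d-2$ legs. That power does not contain $\rho$, so every such contraction vanishes on $W$.

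Let $\Pi=\mathbb E\,R(\mathbf D)$. This average is unchanged if the entries of $\mathbf D$ are fully independent. It is thus the average over a finite group, and hence an orthogonal projector. We must bound $\Pi R(\mathbf H)\Pi$ on $W$.

### 6.1 Expanding in Cumulants

For a partition $\pi$ of the legs, let $E_\pi$ project onto the basis states $|x_1,\dots,x_d\rangle$ that are constant on each block. Mixed cumulants of independent variables vanish, so the moment–cumulant formula gives
$$\Pi=\sum_\pi\kappa_\pi E_\pi,\qquad\kappa_\pi=\prod_{B\in\pi}\kappa_B.$$
Here $\kappa_B$ is the joint cumulant of $(z^{e_j})_{j\in B}$ for a single uniform fourth root of unity $z$. The symmetry $z\mapsto-z$ makes $\kappa_B$ vanish when $|B|$ is odd. It also vanishes when $B$ consists of two legs of equal sign, since $\mathbb Ez=\mathbb Ez^2=0$.

All moments have modulus at most one, so $|\kappa_B|\le\sum_\sigma(|\sigma|-1)!$, where $\sigma$ runs over partitions of $B$. The factor $(|\sigma|-1)!$ counts cyclic orders of the blocks of $\sigma$. With $\sigma$ now running over partitions of all the legs, it follows that
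$$\sum_\pi|\kappa_\pi|\,d^{|\pi|}\le\sum_\sigma\sum_{\tau\in\mathrm{Sym}(\sigma)}d^{\,\mathrm{cycles}(\tau)}=\sum_\sigma|\sigma|!\binom{d+|\sigma|-1}{|\sigma|}\le(4d)^d.\tag{6.1}$$
The last step bounds the binomial coefficient by $4^d$ and the number of ordered partitions by $d^d$.

### 6.2 Bounding One Term

Fix $\pi,\pi'$ with nonzero coefficients. Suppose first that they share a block of size two. Its legs have opposite signs, and $E_\pi R(\mathbf H)E_{\pi'}$ has the tensor factor $N^{-1}\sum_{x,y}|xx\rangle\langle yy|$ on those legs. The term therefore vanishes on $W$.

Suppose that there is no such block. Let $M$ be the matrix over $\mathbb F_2$ with entries $|B\cap B'|\bmod2$, for $B\in\pi$ and $B'\in\pi'$, and let $r$ be its rank. In the natural orthonormal bases, $E_\pi R(\mathbf H)E_{\pi'}$ has entries
$$N^{-d/2}(-1)^{\sum_{B,B'}M_{BB'}\,x_B\cdot y_{B'}}.$$
Invertible linear changes of $x$ and $y$ turn the sign matrix into the tensor product of an $N^r\times N^r$ Hadamard sign matrix and an $N^{|\pi|-r}\times N^{|\pi'|-r}$ all-ones matrix. Hence
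$$\|E_\pi R(\mathbf H)E_{\pi'}\|=N^{-(g+r)/2},\qquad g:=d-|\pi|-|\pi'|.$$

We claim that $g+r\ge d/4$. The quantity $g$ is the sum of $|B|/2-1$ over the blocks of both partitions. So at most $4g$ legs lie in a block of size four or more.

Let $M'$ be the submatrix of $M$ indexed by blocks of size two. No such block is shared, so each remaining leg contributes a separate one to $M'$. Every row and column of $M'$ has at most two ones. A basis chosen from its rows has at most $r$ members and meets every nonzero column. Thus $M'$ has at most $2r$ nonzero columns and at most $4r$ ones. This gives $d-4g\le4r$, as claimed.

### 6.3 Summing the Terms

Since $d\le\sqrt N$, each surviving term satisfies
$$N^{-(g+r)/2}=d^{|\pi|+|\pi'|-d}\,d^{g}N^{-(g+r)/2}\le d^{|\pi|+|\pi'|-d}\,(d/\sqrt N)^{d/4}.$$
Applying (6.1) to both partitions bounds the norm on $W$ by
$$(4d)^{2d}d^{-d}(d/\sqrt N)^{d/4}=\left(16\,d^{5/4}N^{-1/8}\right)^d.\qquad∎$$

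## 7. Small Bias from Random Sums

We next construct a single random term whose bias is nontrivial on every small set. The use of linear-size codes in hashing is due to [IKOS08]; see also [BIR26]. The proof also borrows a small-bias space from [AGHP92] and the monotonicity of multilinear bias from [Lov19].

**Lemma 7.1 (One random monomial).** *There are constants $w\in\mathbb N$ and $c>0$ with the following property. For every $k\ge2$, there is a Boolean circuit on $n$ inputs, of size $O(n\sqrt k)$ and depth $O(\log(nk))$, such that the product $p$ of $w$ independent uniformly chosen outputs satisfies*
$$\mathrm{bias}_p(S)\le2^{-c|S|(\log k)/k}\qquad\text{for }1\le|S|\le k.$$
*The circuit can be constructed in time $\mathrm{poly}(n,k)$.*

*Proof.* We may assume that $k$ exceeds any given constant, since smaller values are handled by using a larger $k$ and decreasing $c$.

*The circuit.* Take the code $C$ and the $\Delta$-regular expander on its coordinates from Facts A.1 and A.2. Set $\gamma=1/(2\log(32\Delta))$ and $\ell=\lfloor\gamma\log k\rfloor$. For a walk $W$ on $\ell$ vertices, let $y_W(x)\in\{0,\dots,2^\ell-1\}$ be the integer whose binary digits are the bits of $C(x)$ along $W$. For a constant $\beta\in(0,1]$,
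$$\Pr_W[y_W(x)=y_W(x')]\le2^{-\beta\ell}\qquad(x\ne x').\tag{7.1}$$

For $a,b\in\mathbb F_{2^{2\ell}}$, let $g_{a,b}(y)=\operatorname{Tr}(b\,a^y)$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. For a nonempty set $Y$, the polynomial $\sum_{y\in Y}a^y$ has fewer than $2^\ell$ roots. So for uniform $a,b$, every nontrivial parity of the values of $g_{a,b}$ has bias at most $2^{-\ell}$.

The circuit has one output $g_{a,b}(y_W(x))$ for each triple $(W,a,b)$. Each output depends on $\ell$ bits of $C(x)$, and so costs $O(2^\ell)$ gates and depth $O(\ell)$. The total size is $O(n(32\Delta)^\ell)=O(n\sqrt k)$.

*Isolating a few inputs.* Write $p(x)=\prod_{j=1}^wg_j(y_j(x))$, with $w=\lceil4/(\beta\gamma)\rceil$. Choose $S_0\subseteq S$ of size $u=\min\{|S|,\ell\}$. Call the $w$ walks *good* if

- every $y_j$ is injective on $S_0$, and
- every $x\in S\setminus S_0$ has some $j$ with $y_j(x)\notin y_j(S_0)$.

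By (7.1), the walks fail to be good with probability at most
$$w\ell^22^{-\beta\ell}+k(\ell2^{-\beta\ell})^w\le w\ell^22^{-\beta\ell}+2^{-\ell}.$$
Here we used $k\le2^{2\ell/\gamma}$ and $\ell2^{-\beta\ell}\le2^{-3\beta\ell/4}$, which hold for large $k$.

*Bounding the bias.* Fix good walks. The parity $\sum_{x\in S}p(x)$ is a multilinear form in the truth tables of $g_1,\dots,g_w$. Replace these tables, one at a time, by uniformly random ones. Since the form is linear in each table, the expected sign changes by at most $w2^{-\ell}$ in total.

When the $j$th table is uniform on a subspace, the expected sign is the probability that the resulting linear form vanishes on that subspace. Shrinking the subspace can only increase this probability. We may therefore restrict each table in turn to be supported on $y_j(S_0)$. The inputs outside $S_0$ now contribute zero. Those in $S_0$ contribute $u$ independent products of $w$ uniform bits, so the expected sign is $(1-2^{1-w})^u$.

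For large $k$, the errors above sum to at most $2^{-\beta\ell/2}$. With $\vartheta=\max\{1-2^{1-w},2^{-\beta/4}\}$ and $k$ large,
$$\mathrm{bias}_p(S)\le\vartheta^u+\vartheta^{2\ell}\le\vartheta^u(1+\vartheta^\ell)\le\vartheta^{u/2}.$$
The lemma follows because $u\ge|S|\ell/k$. ∎

**Corollary 7.2.** *For $a\ge1$, a sum of $O(ak/\log k)$ independent copies of $p$ has bias at most $2^{-a|S|}$ on every set with $1\le|S|\le k$.*

Taking $k=K$ and $a=5n$ gives the bias required by Lemma 4.4, in size $O(nK/\log K)$ and depth $O(\log(nK))$. This proves that lemma when $K\le120$ or $K\ge n^{1/4}$.

## 8. Bootstrapping with Sparse Sums (Proof of Lemma 4.4)

Throughout this section,
$$\alpha=\frac1{60},\qquad m=480n,\qquad k\le n^{1/4}.$$
For a map $F:\{0,1\}^n\to\mathbb F_2^m$, let $F(S)$ be the $m\times|S|$ matrix with columns $F(x)$, $x\in S$.

### 8.1 Sparse Matrices of High Rank

Set $b=b_k=32\alpha^{-2}\lceil k/\log m\rceil$. Fill $mb$ *slots* with independent uniform values $\xi(i,j)\in[m]$, and define an $m\times m$ matrix over $\mathbb F_2$ by
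$$(Py)_i=\sum_{j=1}^by_{\xi(i,j)}.$$
Call $\xi$ *mixing* if, for all sets $B,I\subseteq[m]$ of size $\alpha m$, at least $\alpha^2mb/2$ slots in the rows $B$ take values in $I$. By the Chernoff bound, mixing fails with probability at most $4^me^{-\alpha^2mb/8}\le2^{-m}$. Let $\mathcal P_k$ be the law of $P$ conditioned on mixing.

**Lemma 8.1 (Rank tail).** *For every fixed $m\times m$ matrix $Q$,*
$$\Pr_{P\sim\mathcal P_k}\big[\operatorname{rank}(P+Q)\le(1-\alpha)m\big]\le2^{-mk}.$$

*Proof.* If the rank is this small, there is a set $B$ of $\alpha m$ rows of $P+Q$ lying in the span $V$ of the other rows. Since $\dim V\le(1-\alpha)m$, there is also a set $I$ of $\alpha m$ coordinates such that an element of $V$ is determined by its coordinates outside $I$.

Fix $B$ and $I$. We bound the unconditioned probability that they have these properties and that at least $\alpha^2mb/2$ slots in the rows $B$ land in $I$. Reveal which of those slots land in $I$, and reveal the values of all other slots. The hidden values are independent and uniform in $I$. The space $V$ is now known, and so is each row of $B$ outside $I$. Hence, in each such row, the basis vectors indexed by the hidden slots must add up to one prescribed vector $v\in\mathbb F_2^I$.

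Consider a row with $q$ hidden slots. We may assume $|v|\le q$. Call a slot *fresh* if its value lies outside the support of $v$ and differs from all earlier hidden values in the row. Every fresh value must be repeated, so at least $q/2$ slots are not fresh. Given the earlier slots, each fails to be fresh with probability at most $2b/(\alpha m)$. The row therefore succeeds with probability at most
$$2^q\left(\frac{2b}{\alpha m}\right)^{q/2}\le m^{-q/4},$$
because $b=O(m^{1/4})$ and $m$ is large.

Multiplying over the rows of $B$ gives at most $m^{-\alpha^2mb/8}\le2^{-4mk}$. There are at most $4^m$ choices of $(B,I)$, and conditioning on mixing costs a factor of at most two. Finally, $2\cdot4^m\cdot2^{-4mk}\le2^{-mk}$. ∎

The conditioning is essential. Without it, a set of $\alpha m$ columns would go unused with probability $2^{-O(mb)}$, and the factor $\log m$ in the exponent would be lost.

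### 8.2 Freezing a Random Encoding

**Definition 8.2.** A fixed map $\phi:\{0,1\}^n\to\mathbb F_2^m$ is *$k$-generic* if, for $P\sim\mathcal P_k$,
$$\mathrm{cp}(P\phi(S))\le2^{-(1-2\alpha)m|S|}\qquad\text{for all }|S|\le k.$$
A random map $Z:\{0,1\}^n\to\mathbb F_2^m$ is *$k$-flat* if
$$\max_Y\Pr[Z(S)=Y]\le2^{-(1-\alpha/2)m|S|}\qquad\text{for all }|S|\le k.$$

**Lemma 8.3 (Flat maps are generic).** *A sample of a $k$-flat map is $k$-generic with probability at least $1-2^{2-3n}$.*

*Proof.* Let $Y$ be a uniform $m\times r$ matrix, with $1\le r\le k$, and let $P,P'\sim\mathcal P_k$ be independent. By Lemma 8.1,
$$\mathbb E_Y\,\mathrm{cp}(PY)=\mathbb E\,2^{-r\operatorname{rank}(P+P')}\le2^{-(1-\alpha)mr}+2^{-mk}\le2^{1-(1-\alpha)mr}.$$
By Markov's inequality, at most a fraction $2^{1-\alpha mr}$ of the matrices $Y$ have $\mathrm{cp}(PY)>2^{-(1-2\alpha)mr}$. For $|S|=r$, flatness implies that $Z(S)$ is one of them with probability at most $2^{1-\alpha mr/2}=2^{1-4nr}$. Sum over the at most $2^{nr}$ sets of size $r$, and then over $r\ge1$. ∎

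### 8.3 Increasing the Order

**Lemma 8.4 (One round).** *Let $\phi$ be $k$-generic and $k\le k'\le(1+\alpha)k$. There is a $k'$-flat map $Z$ such that $Z(x)$ is computed from $\phi(x)$ with $O(mb_k)$ gates in depth $O(\log b_k)$.*

*Proof.* Let $F=P\phi$ with $P\sim\mathcal P_k$. A set $S$ of size at most $k'$ has a subset of size $\min\{|S|,k\}\ge|S|/(1+\alpha)$. So genericity and (3.2) give
$$\mathrm{cp}(F(S))\le2^{-(1-3\alpha)m|S|}\qquad(|S|\le k').\tag{8.1}$$
We must reduce the loss $3\alpha$ to $\alpha/2$. Using a good code for this purpose would add depth $\log n$ to every round, so we use sparse matrices at several scales instead.

*The sparse matrices.* Put $\theta=\alpha/8$, $\eta=\theta/30$ and $\ell=1/\eta$. Choose odd constants $q_1,\dots,q_{\ell+1}\ge3$ such that the binary entropy of $1/q_1$ is at most $\theta$ and $q_{i+1}\ge q_i/\eta$. Let $J=32q_\ell/\eta^2$. For $i\le\ell$ and $j\le J$, let $A_{ij}$ be a sum of $q_i$ uniform $m\times m$ permutation matrices, all independent.

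If $|u|=\lambda m$, each coordinate of $A_{ij}u$ equals one with probability $(1-(1-2\lambda)^{q_i})/2$. This probability is at most $q_i\lambda$, and it is at least $0.43$ when $\lambda\ge1/q_i$. By Fact A.3, the sum $\sum_j|A_{ij}u|$ differs from its mean by more than $\eta Jm$ with probability at most $2e^{-4m}$. Hence, except with probability $2^{-m}$, the following holds for all $i\le \ell$ and all $u$:
$$\sum_{j}|A_{ij}u|\ \begin{cases}\ge0.4\,Jm&\text{if }|u|\ge m/q_i,\\ \le2\eta Jm&\text{if }|u|<m/q_{i+1}.\end{cases}\tag{8.2}$$
Fix such matrices. With independent copies $F_{ij},F'_{ij}$ of $F$, define
$$Z(x)=\sum_{i\le\ell}\sum_{j\le J}A_{ij}^{\mathsf T}\big(F_{ij}(x)\circ F'_{ij}(x)\big).$$
The matrices $A_{ij}$ have bounded row and column weights, so the size and depth are as claimed.

*Flatness.* Fix $S$ of size $r$, with $1\le r\le k'$. For $u=(u_x)_{x\in S}$ with $u_x\in\mathbb F_2^m$, let
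$$\hat Z(u)=\mathbb E\,(-1)^{\sum_x\langle u_x,Z(x)\rangle},\qquad S_i=\{x\in S:|u_x|\ge m/q_i\}.$$
Fourier inversion bounds every probability $\Pr[Z(S)=Y]$ by $2^{-mr}\sum_u|\hat Z(u)|$.

At most $2^{r+2\theta mr}$ choices of $u$ have $|S_1|<\theta r$. Indeed, there are at most $2^r$ choices of $S_1$, at most $2^{\theta mr}$ choices of the vectors indexed by $S_1$, and at most $2^{\theta m}$ choices for each remaining vector.

Now suppose that $|S_1|\ge\theta r$. The sets $S_i$ increase with $i$, so some $i\le\ell$ has $|S_{i+1}\setminus S_i|\le\eta r$. Fix this $i$, and put
$$\Theta_j=\{(x,t)\in S\times[m]:(A_{ij}u_x)_t=1\}.$$
Split $\Theta_j$ into the part $\Theta_j^+$ with $x\in S_i$ and the remainder $\Theta_j^-$. By (8.2),
$$\sum_j|\Theta_j^+|\ge0.4\,Jm|S_i|,\qquad\sum_j|\Theta_j^-|\le3\eta Jmr.$$

By independence, $\hat Z(u)$ is a product of one factor for each summand of $Z$. The factor indexed by $(i,j)$ is the expected sign of the inner product of two independent copies of $F(S)_{\Theta_j}$. Apply (3.3), then (3.2), and then (8.1) for the set $S_i$. The modulus of this factor is at most
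$$2^{|\Theta_j|/2}\,\mathrm{cp}\big(F(S)_{\Theta_j^+}\big)\le2^{\,3\alpha m|S_i|-|\Theta_j^+|/2+|\Theta_j^-|/2}.$$
Bound the factors from the other scales by one, and multiply over $j$:
$$\log|\hat Z(u)|\le Jm\big((3\alpha-0.2)|S_i|+1.5\,\eta r\big)\le-0.1\,\theta Jmr\le-mr.$$
These choices of $u$ therefore contribute at most one in total.

Since $\theta m=n$, we conclude that
$$\Pr[Z(S)=Y]\le2^{-mr}\big(2^{r+2\theta mr}+1\big)\le2^{-(1-4\theta)mr}.$$
As $4\theta=\alpha/2$, the map $Z$ is $k'$-flat. ∎

### 8.4 Proof of Lemma 4.4

By Section 7, we may assume $120<K<n^{1/4}$. Set
$$R=\frac{\log n}{\log K},\qquad k_0=\max\{120,\lceil K/R^2\rceil\}.$$

*The first encoding.* Let the $m$ coordinates of $Z_0$ be independent sums from Corollary 7.2, with $k=k_0$ and $a=8$. They share one copy of the circuit of Lemma 7.1. On a set of size $r\le k_0$, Fourier inversion shows that each coordinate takes any given pattern with probability at most
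$$2^{-r}(1+2^{-8})^r\le2^{-(1-\alpha/2)r}.$$
Thus $Z_0$ is $k_0$-flat. By Lemma 8.3, some outcome $\phi_0$ is $k_0$-generic. It has depth $O(\log n)$ and size $O(nk_0/\log k_0)$.

This size is $O(n+nK/\log n)$. The case $k_0=120$ is immediate. Otherwise $k_0\le2K/R^2$ and $\log K\le\log k_0+2\log R\le3R\log k_0$, so that $k_0/\log k_0\le6K/\log n$.

*Iteration.* Put $k_{j+1}=\min\{K,\lfloor(1+\alpha)k_j\rfloor\}$. Lemmas 8.4 and 8.3 turn a $k_j$-generic map into a $k_{j+1}$-generic one. Until the last round, $k_{j+1}\ge(1+\alpha/2)k_j$. We therefore reach a $K$-generic map $\phi$ after $h=O(\log\min\{K,R\})$ rounds.

Each round reads the previous encoding without recomputing it, so the sizes add. They total
$$\sum_{j<h}O\big(m\lceil k_j/\log m\rceil\big)=O\!\left(nh+\frac{nK}{\log n}\right)=O(s(n,K)).$$
The added depth is $O(h\log K)=O(R\log K)=O(\log n)$.

*The final function.* With independent $P,P'\sim\mathcal P_K$, define
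$$f(x)=\langle P\phi(x),P'\phi(x)\rangle.$$
This adds $O(n+nK/\log n)$ gates and $O(\log n)$ depth. For $1\le|S|\le K$, genericity and (3.3) give
$$\mathrm{bias}_f(S)\le2^{m|S|/2}\,2^{-(1-2\alpha)m|S|}\le N^{-5|S|}.\qquad∎$$

## 9. Proof of Theorem 4.1

We reweight twice, first for the phases and then for the unitary.

*(i) Exactly independent phases.* Take $f$ from Lemma 4.4 with $K=8T$, noting that $s(n,8T)=O(s(n,T))$. View $\operatorname{diag}((-1)^{f(x)})$ as an element of the group of diagonal sign matrices. The irreducible representations of this group are the parities on sets $S$, of degree $|S|$. Lemma 4.2 with $t=4T$ therefore makes $f$ exactly $4T$-wise independent, using the same circuits.

For two independent reweighted samples $f_0,f_1$, regarded as integers, set
$$\mathbf D=\sum_x\mathrm i^{f_0(x)+2f_1(x)}|x\rangle\langle x|.$$
The diagonal entries are $4T$-wise independent uniform fourth roots of unity.

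*(ii) Decay in every degree.* Form $\mathbf U$ as in (1.1) from independent copies of $\mathbf D$. Let $\rho$ have degree $d$, with $1\le d\le4T\le4N^{1/12}$. For large $n$,
$$16\,d^{5/4}N^{-1/8}\le2^7N^{-1/48}\le N^{-1/96}.$$
Because $\mathbb E\rho(\mathbf D)$ is a projector, $\mathbb E\rho(\mathbf U)=(\mathbb E\rho(\mathbf D\mathbf H\mathbf D'))^L$. Lemma 4.3 gives
$$\|\mathbb E\rho(\mathbf U)\|\le N^{-Ld/96}=N^{-5d}.$$

*(iii) An exact design.* Apply Lemma 4.2 on $\mathrm U(N)$ with $t=2T$. The result is an exact $T$-design supported on unitaries of the form (1.1).

Each of these consists of $L$ Hadamard layers and $2L+2$ Boolean phase functions. Section 10.1 implements them within the bounds of part (a), and Section 10.2 proves part (b). ∎

## 10. Implementation

### 10.1 The Phase Layers

Suppose that $f$ has a Boolean circuit of size $s$ and depth $\Delta$. By Fact A.4 we may assume fan-out two, at a constant-factor cost in both. Give each Boolean gate its own ancilla, and compute its value there with $O(1)$ gates from $\{X,\mathrm{CNOT},\mathrm{Toffoli}\}$. A Boolean gate shares inputs with at most two others, so each layer splits into three groups acting on disjoint qubits.

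Apply $S$ or $S^2$ to the output qubit, and then reverse the computation. This implements the phase $\mathrm i^{f(x)}$ or $(-1)^{f(x)}$ exactly, with $O(s)$ gates, $O(s)$ clean ancillas and depth $O(\Delta)$.

### 10.2 Sampling the Circuits

Consider first an ideal sampler. If Section 8 is used, it draws the matrices $A_{ij}$ conditioned on (8.2), and draws each encoding from its flat distribution conditioned on being generic. It then follows Section 9. For every outcome of the preliminary choices it produces an exact design, and a mixture of exact designs is exact.

The actual sampler makes the same random choices, but omits every conditioning and every reweighting. The omissions cost the following in total variation distance:

- at most $2^{-m}$ for the matrices $A_{ij}$, which all rounds can share;
- at most $2^{-m}$ for each of the $O(\log\log n)$ matrices drawn from some $\mathcal P_k$;
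- at most $2^{2-3n}$ for each of the $O(\log\log n)$ frozen encodings;
- at most $2N^{-2}$ for each of the $2L+3$ reweightings.

Only $\mathrm{poly}(n,T)$ uniform choices from sets of size $\mathrm{poly}(n,T)$ remain. Fair coins simulate them in polynomial time with total error $N^{-2}$. The overall distance is $O(N^{-2})$, which is below $2^{-n}$ for large $n$. The size and depth bounds hold for every outcome, since they do not depend on the omitted conditions. This proves Theorem 4.1(b).

## 11. Discussion

We have determined, up to constants, the gate complexity of unitary $T$-designs with ancillas for $\log n\log\log n\le T\le2^{n/12}$. In that range, zero error, a finite gate set and logarithmic depth together cost only a constant factor in size. The constants in our proof are very large.

Several questions remain.

- **The smallest orders.** Each round of Section 8 costs $\Theta(n)$ gates even when $k\ll\log n$. We obtain exact $(\log n)$-designs with $O(n\log\log n)$ gates, but have not reached $O(n)$.
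- **Ancillas.** We do not know whether the same gate count is possible without them.
- **Exact sampling.** The sampler attains error $2^{-n}$. We have not shown that the exact weights can be computed efficiently.

## Appendix A. Standard Results

**Fact A.1 (Codes [Spi96]).** For a constant $\delta>0$ and every $n$, one can construct in polynomial time a Boolean circuit of size $O(n)$ and depth $O(\log n)$ computing a code $C:\{0,1\}^n\to\{0,1\}^{n'}$, with $n'=O(n)$ and distance at least $\delta n'$. By padding, we may take $n'$ to be a square.

**Fact A.2 (Expander walks [GG81; Vad12, Theorem 4.17]).** For a constant $\Delta$ and every square $n'$, one can construct in polynomial time a $\Delta$-regular multigraph on $n'$ vertices whose nontrivial normalized eigenvalues have modulus at most $1/2$. A uniform walk on $\ell$ vertices stays in a set of density at most $1-\delta$ with probability at most $(1-\delta/2)^\ell$.

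**Fact A.3 (Azuma's inequality for permutations; see [McD98]).** Suppose that a function of $M$ independent uniform permutations of $[m]$ changes by at most two when two values of one permutation are exchanged. Then it differs from its mean by more than $\tau$ with probability at most $2\exp(-\tau^2/(8Mm))$.

**Fact A.4 (Bounding fan-out [HKP84]).** A single-output Boolean circuit of fan-in two, size $s$ and depth $\Delta$ has an equivalent circuit of fan-out two, size $O(s)$ and depth $O(\Delta)$. The conversion uses identity gates and takes polynomial time.

## Appendix B. Lower Bounds

The bounds below follow from standard counting and light cone arguments; compare [BHH16, CSBH25, LHL+26]. We include a proof that allows both ancillas and continuous gates.

**Proposition B.1.** *Let $n$ be large and $2\le T\le2^{n/2}$. Suppose that a $1/4$-approximate $T$-design is implemented with clean ancillas by circuits of at most $s$ arbitrary two-qubit gates and depth at most $\Delta$. Then $s=\Omega(n+nT/\log(nT))$. If the design is exact, then $\Delta=\Omega(\log(nT))$.*

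*Proof.* Let $|\psi\rangle=\mathbf U|0^n\rangle$. There are at most $(n+2s)^{2s}$ ways to place $s$ gates, up to relabeling the ancillas. For a fixed placement, $|\psi\rangle^{\otimes T}$ is homogeneous of degree $T$ in the sixteen entries of each gate. It therefore ranges over a subspace of dimension at most $(T+1)^{16s}$.

The Haar average of $|\psi\rangle\langle\psi|^{\otimes T}$ is maximally mixed on a space of dimension $\binom{N+T-1}{T}\ge(N/T)^T\ge2^{nT/2}$. A state within trace distance $1/4$ of it has at least three quarters of this rank. Hence
$$\big((n+2s)^2(T+1)^{16}\big)^s\ge\tfrac34\,2^{nT/2},$$
which gives $s=\Omega(nT/\log(nT))$.

If $s\le n/10$, measuring $|\psi\rangle$ always gives a string of weight at most $n/5$, whereas the Haar average gives a uniform string. Thus $s=\Omega(n)$.

For the depth, retain only the at most $s'=n2^\Delta$ gates in the backward light cone of the outputs. The output state is unchanged and pure, so projecting the ancillas onto a suitable basis string gives a nonzero multiple of $|\psi\rangle$. There are at most $4^{s'}$ such strings. The count above, with this extra factor, gives $2^\Delta=\Omega(T/\log(nT))$.

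Finally, consider the coefficient of $Z^{\otimes n}$ in the Pauli expansion of $\mathbf U^\dagger Z_1\mathbf U$. Its square is a polynomial of degree four with positive Haar mean, and it vanishes whenever $2^\Delta<n$. An exact design therefore has $2^\Delta\ge n$. Multiplying the two bounds gives $4^\Delta=\Omega(nT/\log(nT))$. ∎
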